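# Minimax Rates for High Dimensional Latent Panel Quantile Regression under Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the latent matrix can be estimated in the sparse plus low-rank panel quantile model of Belloni, Chen, Madrid Padilla and Wang. There are $n$ independent units, $T$ periods and $p$ covariates, of which $s$ are active. Each unit's covariates and errors are stationary and $\beta$-mixing at rate $k^{-\mu}$, with $\mu>2$. We assume a fixed rank, bounded parameters, a Lipschitz conditional density, and covariates that satisfy a fourth moment and a two-sided small-ball condition. For $s\le p^{1/2-\varepsilon}$ and $s\log p\le nT$, the minimax rate for the average squared error is

$$
\frac1{n\wedge T}+\Big(\frac{s\log p}{nT}\Big)^{\frac{5\mu+1}{3\mu+1}} .
$$

Thus the covariates cost much less than existing bounds indicate. Serial dependence changes the exponent for every finite $\mu$, although it is of short range. For $n\asymp T$, the same rate is the boundary for detecting a latent factor. The lower bound comes from a pure characteristics model that cannot be distinguished from a pure factor model. The upper bound is attained by a sequentially reweighted quantile estimator, which uses the constants of the model class and does not run in polynomial time.

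## 1. Introduction

Asset returns can be explained by observed firm characteristics or by exposure to latent factors, and empirical work has long tried to separate the two. Belloni, Chen, Madrid Padilla and Wang [5], henceforth BCMW, study this question through the quantile model

$$
F^{-1}_{Y_{it}\mid X_{it}}(\tau)=X_{it}'\theta+\Pi_{it},\qquad i\in[n],\ t\in[T]. \tag{1}
$$

Here $\theta\in\mathbb R^p$ has $s$ nonzero entries and $\Pi$ has rank $r$. Their assumptions allow $p\gg nT$, heavy-tailed errors and polynomial $\beta$-mixing over time.

Their Theorem 4.2 (we use the arXiv numbering) treats an estimator with $\ell_1$ and nuclear norm penalties. Apart from design constants and a slowly diverging factor, its bound on $\|\hat\Pi-\Pi\|_F^2/(nT)$ is

$$
c_T\,\{(1+s)\log(pc_T\vee n)+r\}\Big(\frac1n+\frac{c_T}{T}\Big), \tag{2}
$$

where the block length $c_T$ is a power of $T$. They support the optimality of this rate by a lower bound for independent data without covariates. That leaves two questions. (i) How much does it cost to control for many characteristics when the target is the latent part? (ii) Does serial dependence really change the rate?

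We answer both for fixed rank and $s\le p^{1/2-\varepsilon}$, under the sampling and density conditions of BCMW and a primitive condition on the covariates. A natural guess is that (2) improves to $1/(n\wedge T)+s\log p/(nT)$, and that summable mixing affects only constants. Both parts of this guess miss the optimal rate. The second term must be raised to the power

$$
\gamma=\frac{5\mu+1}{3\mu+1}, \tag{3}
$$

which increases from $11/7$ to $5/3$ as $\mu$ goes from $2$ to $\infty$. For $n=T$, the covariates therefore cost nothing in rate exactly when $s\log p\lesssim n^{(7\mu+1)/(5\mu+1)}$. In comparison, (2) stops giving consistency before $s\log p$ reaches $n$.

**Related Literature.** For independent errors and slowly growing $p$, Feng [12] bounds the error by $p/(nT)+r/(n\wedge T)$ up to logarithms. Wang, Su and Zhang [18] allow geometric mixing with a fixed number of regressors. Liu [15] proves minimax bounds for quantile factor models without a sparse part, and there weak dependence costs only a constant. For mean regression with weak factors, Zhu [19] and Armstrong, Weidner and Zeleneev [1] study the slope. We know of no earlier lower bound that captures the joint effect of sparsity and mixing on $\Pi$.

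Our lower bound uses a mixture over sparse supports, as in [14, 7], and two perturbations whose product moves the target, as in [16]. The Markov chain with long holding times is of the type used in [10]. The new step is to make the chain slow only in a shrinking neighborhood of the quantile. This hides a change in the conditional density at very little cost in mixing.

Density-weighted orthogonality is central to high dimensional quantile inference [6]. Here the densities are arbitrary functions of $x$ that differ across units, so they cannot be estimated. We instead construct balancing weights in the spirit of [2], using exponential weights and online thinning; compare [11, 13]. The clipping of block sums follows [9], and the pilot estimator is a tournament as in [4].

**Outline.** Section 2 gives the setting and an overview. Section 3 defines the estimator and Section 4 states the results. All proofs are in the Supplementary Material, which follows the references.

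**Notation.** We write $N=nT$, $m=n\wedge T$ and $M=n\vee T$, and assume $n,T,p\ge2$ and $1\le s\le p$. The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, nuclear and entrywise maximum norms, and $\circ$ is the entrywise product. The vector of ones is $\mathbf 1$. The check loss is $\rho_\tau(x)=x(\tau-1\{x\le0\})$, and $\mathrm{cl}(x)$ is $x$ clipped to $[-1,1]$. The quantities $\tau\in(0,1)$, $\mu$, $r\ge1$ and $K\ge1$ are fixed, and the positive constants $c,C$ may depend on them.

## 2. The Model and Overview of Rate Results

### 2.1 Basic setting

We observe $Y_{it}=X_{it}'\theta+\Pi_{it}+\epsilon_{it}$ and $X_{it}$, where $\mathbb P(\epsilon_{it}\le0\mid X_{it})=\tau$. The pair $(\theta,\Pi)$ is nonrandom and belongs to

$$
\Theta=\{(\vartheta,P):\ \|\vartheta\|_0\le s,\ \|\vartheta\|\le K,\ \operatorname{rank}(P)\le r,\ \|P\|_\infty\le K\}.
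$$

The law of $(X_{it},\epsilon_{it})$ may depend on $i$, and the errors need not have any moments. The remaining conditions are Assumptions 1–3 in Section 4.

### 2.2 Summary of results

Under those assumptions we show the following.

- The variation of $\Pi$ over time can be estimated at rate $1/m$ for all $s$ and $p$ (Theorem 4.2(i)). The covariates interfere only with the level of each row.
- The whole matrix can be estimated at rate $1/m+(s\log p/N)^\gamma$ (Theorem 4.2(ii)).
- This rate cannot be improved when $s\le p^{1/2-\varepsilon}$, even for standard Gaussian covariates (Theorem 4.1 and Corollary 4.3).

The following heuristic explains the exponent. The coefficients are known only up to an error $\delta$ of size $b=\sqrt{s\log p/N}$. This error shifts the residual quantile of unit $i$ in proportion to $\mathbb E[f_i(0\mid X)X]'\delta$, where $f_i$ is the conditional error density.

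To cancel the shift we must learn about $\mathbb E[f_i(0\mid X)X]$ from the residuals that lie within some distance $h$ of zero. The smoothing bias is of order $h$. The mixing condition lets an event of probability $h$ persist for $h^{-1/\mu}$ periods, so the stochastic error is $b\,h^{-(1+1/\mu)/2}$. The two agree when $h^{3+1/\mu}=b^2$. The remaining shift is then $bh=b^\gamma$.

## 3. A Balanced Latent Panel Quantile Estimator

Set

$$
D=s\log p+M\log m,\qquad b^2=D/N,\qquad h^{3+1/\mu}=b^2,\qquad q=\lceil h^{-1-1/\mu}\rceil .
$$

Let $I_1$ and $I_2$ be the first and last $T_0=\lfloor T/3\rfloor$ periods. In each row, take from $I_1$ a sequence of $J=\lfloor T_0/(2q)\rfloor$ blocks of length $q$, separated by gaps of length $q$. If $J=0$ or $b>1$, put $\hat\Pi=0$. The constants $c_0,C_1,C_2$ below depend only on $(\tau,\mu,K)$ and are fixed in Lemmas S4–S6.

**Step 1 (pilot).** Let $\mathcal N$ be a maximal $1/m$-separated subset of $\Theta$ for the norm $\|\vartheta\|+\|P\|_F/\sqrt N$. For $\eta=(\vartheta,P)$ and a block $B$ in row $i$, let

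$$
Q_B(\eta)=\sum_{t\in B}\rho_\tau(Y_{it}-X_{it}'\vartheta-P_{it}),\qquad
S(\eta,\bar\eta)=\sum_B\mathrm{cl}\big(c_0\{Q_B(\eta)-Q_B(\bar\eta)\}\big).
$$

Let $\tilde\eta=(\tilde\theta,\tilde P)$ minimize $\max_{\bar\eta\in\mathcal N}S(\eta,\bar\eta)$ over $\eta\in\mathcal N$.

**Step 2 (weights).** Let $\mathcal U$ be $\sqrt n$ times a minimal $1/4$-net of the unit sphere of $\mathbb R^n$. Let $\mathcal V$ be the union, over supports of size $2s\wedge p$, of minimal $1/4$-nets of the unit vectors with that support. Give each $(u,v)\in\mathcal U\times\mathcal V$ the initial mass $V(u,v)=1$. Visit the blocks row by row, in time order. At a block $B$ in row $i$:

(a) Multiply each $V(u,v)$ by $\exp(-C_1h^2u_i^2)$.

(b) Put $G_B=\sum_{u,v}V(u,v)\,u_i\,v$ and $W_B(x)=1\{x'G_B\le0\}$.

(c) Multiply each $V(u,v)$ by $\exp\{\mathrm{cl}(x_B(u,v))\}$, where

$$
x_B(u,v)=\frac{u_i}{q}\sum_{t\in B}W_B(X_{it})\,1\{|Y_{it}-X_{it}'\tilde\theta-\tilde P_{it}|\le h\}\,X_{it}'v .
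$$

Let $w_i$ be the average of the $J$ functions $W_B$ of row $i$.

**Step 3 (variation over time).** Let $\phi(x)=\tau x+\log(1+e^{-x})$. Let $\hat A$ minimize $\sum_{i,t}\phi(Y_{it}-A_{it})$ over $n\times T$ matrices with rank at most $r+1$ and $\|A\|_\infty\le C_2$. This step ignores the covariates.

**Step 4 (levels).** Let $\hat z_i$ be the lower $\tau$-quantile of the numbers $Y_{it}-X_{it}'\tilde\theta-\hat A_{it}$, $t\in I_2$, with weights $w_i(X_{it})$. Set $\hat z_i=0$ if all these weights vanish. Finally, $\hat\Pi_{it}$ is $\hat A_{it}+\hat z_i$ clipped to $[-K,K]$.

The half-space in Step 2(b) makes the mass-weighted sum of the $x_B(u,v)$ nonpositive for every realization of the block. This is why no estimate of $f_i(0\mid x)$ is needed.

## 4. Theory

**Assumption 1.** The sequences $\{(X_{it},\epsilon_{it})\}_{t}$ are independent across $i$. Each is strictly stationary, with $\beta$-mixing coefficients $\beta_i(k)\le Kk^{-\mu}$, where $\mu>2$. We also allow $\mu=\infty$, which means independence over time; then $1/\mu=0$ and $\gamma=5/3$.

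**Assumption 2.** The conditional density $f_i(\cdot\mid x)$ of $\epsilon_{it}$ given $X_{it}=x$ is bounded by $K$, is $K$-Lipschitz, and satisfies $f_i(0\mid x)\ge1/K$.

**Assumption 3.** For every unit vector $v$, $\mathbb E(X_{it}'v)^4\le K$ and $\mathbb P(X_{it}'v\ge1/K)\ge1/K$.

Assumptions 1 and 2 are the sampling and density conditions in Assumption 3 of BCMW, without their restriction on the growth of $p$. Our Assumption 3 takes the place of their design conditions. For large $K$ it holds for centered isotropic covariates with bounded fourth moments in all directions. We write $\mathcal P$ for the set of laws of the panel that satisfy Section 2.1 and Assumptions 1–3.

### 4.1 Characteristics that imitate a factor

**Theorem 4.1.** *Let $K$ exceed a constant depending on $(\tau,\mu)$, and put*

$$
\psi=\min\{1,\ s\log(1+p/s^2)/N\}.
$$

*(i) Suppose $\psi\ge1/T$, and let $u\in\{-1,1\}^n$. There is a law in $\mathcal P$ with*

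$$
\theta=0,\qquad \Pi=\lambda\mathbf 1',\qquad u_i\lambda_i\ge c\,\psi^{\gamma/2}\ \text{ for all } i,
$$

*that is within total variation distance $1/4$ of a mixture of laws in $\mathcal P$ with $\Pi=0$. All these laws have $X_{it}\sim N(0,I_p)$.*

*(ii) For all values of $\psi$,*

$$
\inf_{\check\Pi}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\frac{\|\check\Pi-\Pi\|_F^2}{N}\ge c\Big\{\frac1m+\psi^\gamma\Big\}\Big)\ge\frac14 ,
$$

*where the infimum is over all estimators.*

In part (i) one model has only characteristics and the other has only a factor. The signs of the loadings are arbitrary, so adding an intercept does not remove the difficulty.

The effect comes from the quantile restriction. Suppose instead that the errors had mean zero and bounded fourth moments. With centered covariates, the row averages of $Y$ would then estimate those of $\Pi$ with squared error $O(1/T)$, for any $s$.

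### 4.2 Estimating and detecting the latent matrix

**Theorem 4.2.** *The estimators of Section 3 satisfy the following for every law in $\mathcal P$.*

*(i) There is a nonrandom $a\in\mathbb R^n$ such that $\mathbb E\|\hat A-\Pi-a\mathbf 1'\|_F^2/N\le C/m$.*

*(ii) For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $(\alpha,\tau,\mu,K,r)$, such that with probability at least $1-\alpha$,*

$$
\frac{\|\hat\Pi-\Pi\|_F^2}{N}\le C_\alpha\mathcal R,\qquad
\mathcal R:=\frac1m+\Big(\frac{s\log p}{N}\Big)^{\gamma}.
$$

**Corollary 4.3.** *Let $K$ be as in Theorem 4.1. Suppose $s\log p\le N$ and $s\le p^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(i) The minimax rate in probability for $\|\check\Pi-\Pi\|_F^2/N$ over $\mathcal P$ is $\mathcal R$.*

*(ii) Suppose also $n\asymp T$. Within $\mathcal P$, consider testing $\Pi=0$ against $\|\Pi\|_F^2/N\ge\varrho$. If $\varrho\le c\mathcal R$, the two worst-case error probabilities of any test sum to at least $3/4$. For each $\alpha>0$, their sum can be made at most $\alpha$ once $\varrho/\mathcal R$ exceeds a constant.*

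For an example, take $n=T$, $p=n^3$ and $s\asymp n^{1.45}$. Then $p\gg nT$, and the growth restriction of BCMW can be met whenever $\mu>5$. The second term of $\mathcal R$ dominates. For every finite $\mu$, the optimal error is polynomially larger than it is for independent data.

We do not determine the dependence on a growing rank. For $s$ near or above $\sqrt p$, the bounds match whenever the first term of $\mathcal R$ dominates, and may differ otherwise. Whether a polynomial-time estimator attains $\mathcal R$ remains open.

# Supplementary Material

## S1. Proof of Theorem 4.1

In this section only, put $b^2=c_*\psi$ for a small constant $c_*$. Define $h$ by $h^{3+1/\mu}=b^2$, and let $\ell=h^{-1/\mu}$. Both $h$ and $b/h\le b^{1/3}$ are as small as we wish when $c_*$ is small.

**The law of one observation.** Let $f_0$ be the unit-variance normal density with $\tau$-quantile zero. Fix a smooth odd function $\Psi$, supported on $[-1,1]$, with $\Psi(y)=y$ for $|y|\le1/2$. Let $\sigma(z)=z1\{|z|\le1\}$. For unit $i$ define

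$$
g_i(y\mid z)=f_0(y)+c_1h\,u_i\,\sigma(z)\,\Psi'(y/h).
$$

The constant $c_1$ is chosen so that the second term is at most $f_0(y)/2$ in absolute value. Since $\Psi(0)=0$, this is a density with $\tau$-quantile zero. It satisfies Assumption 2 for large $K$.

For an $s$-sparse unit vector $v$, let $\pi_{i,v}$ be the law of $(X,Y)$ when

$$
X\sim N(0,I_p),\qquad Y=bX'v+\epsilon,\qquad \epsilon\mid X\sim g_i(\cdot\mid X'v).
$$

This law has $\theta=bv$ and $\Pi_{it}=0$.

Let $Z\sim N(0,1)$. The marginal density of $Y$ is $\bar g_i(y)=\mathbb E\,g_i(y-bZ\mid Z)$, which does not depend on $v$. It is bounded and Lipschitz. It is also at least $\bar f_0/2$, where $\bar f_0(y)=\mathbb Ef_0(y-bZ)$. Since $b\le h/2$,

$$
\mathbb P(Y\le0)-\tau=O(b^2)+c_1h^2u_i\,\mathbb E[\sigma(Z)\Psi(-bZ/h)]
=O(b^2)-c_1u_i\,bh\,\mathbb E[Z\sigma(Z)].
$$

Hence the $\tau$-quantile $\lambda_i$ of $Y$ satisfies $c\,bh\le u_i\lambda_i\le C\,bh$, and $bh=b^\gamma$.

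Let $\pi_i$ be the product of the two marginals of $\pi_{i,v}$. This law has $\theta=0$ and $\Pi_{it}=\lambda_i$, and it also satisfies Assumptions 2 and 3.

**The dynamics.** Let $\omega(y)=1/\ell$ for $|y|\le2h$ and $\omega(y)=1$ otherwise. For $\pi$ equal to $\pi_{i,v}$ or $\pi_i$, put $\nu=\omega\pi/\int\omega\,d\pi$. The normalizer is the same in both cases and is at least $1/2$.

Generate the rows independently as follows. Draw $(X_{i1},Y_{i1})$ from $\pi$. After period $t$, draw a new pair from $\nu$ with probability $\omega(Y_{it})$, and otherwise repeat the current pair. The chain is stationary because $(1-\omega)\pi+(\int\omega\,d\pi)\nu=\pi$.

Let $\mathsf P$ be its transition kernel. Two states with $|y|>2h$ have the same transition law. Every state $z$ satisfies $\mathsf P(z,\cdot)\ge\nu/\ell$. Therefore, for finite $\mu$,

$$
\beta_i(k)\le\iint\|\mathsf P^k(z,\cdot)-\mathsf P^k(\tilde z,\cdot)\|_{TV}\,\pi(dz)\pi(d\tilde z)
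\le Ch(1-1/\ell)^k\le Ch(\ell/k)^\mu=Ck^{-\mu}.
$$

For $\mu=\infty$ we have $\ell=1$, and the draws are independent. So all these panels belong to $\mathcal P$.

**The distance between the panels.** Under either model, the panel is obtained by the same randomized rule from one draw of $\pi$ and $T$ draws of $\nu$ per row, all independent. It suffices to compare these draws.

For both kinds of draw, the likelihood ratio of model $v$ to the product model is

$$
\mathcal L_v(x,y)=g_i(y-bx'v\mid x'v)/\bar g_i(y).
$$

A Gaussian computation gives $\int\operatorname{Var}\{f_0(y-bZ)\}/\bar f_0(y)\,dy=b^2$. The perturbation term in $g_i(y-bZ\mid Z)$ is $O(h)$ and vanishes for $|y|>2h$. Thus, under the product model,

$$
\mathbb E_\nu(\mathcal L_v-1)^2\le C(b^2+h^3/\ell)\le Cb^2,\qquad
\mathbb E_\pi(\mathcal L_v-1)^2\le C(b^2+h^3)\le C\ell b^2 .
$$

Under the product model, $X$ is standard Gaussian and independent of $Y$ in both kinds of draw. Given $Y$, the variable $\mathcal L_v-1$ is a centered function of $X'v$. Its Hermite expansion gives

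$$
\big|\mathbb E(\mathcal L_v-1)(\mathcal L_{\tilde v}-1)\big|\le|v'\tilde v|\;\mathbb E(\mathcal L_v-1)^2 .
$$

Now take $v=s^{-1/2}\mathbf 1_{\mathcal S}$, where $\mathcal S$ is a uniformly random subset of $[p]$ of size $s$. Let $\tilde{\mathcal S}$ be an independent copy. The chi-square divergence of the mixture from the product model satisfies

$$
1+\chi^2\le\mathbb E\,e^{x|\mathcal S\cap\tilde{\mathcal S}|}\le\exp\Big\{\frac{s^2}{p}(e^x-1)\Big\},\qquad x=\frac{C(N+n\ell)b^2}{s}.
$$

The second inequality is Hoeffding's comparison of sampling without and with replacement.

Since $\psi\ge1/T$, we have $\ell=b^{-2/(3\mu+1)}\le(T/c_*)^{1/7}$. Hence $x\le Cc_*^{6/7}\log(1+p/s^2)$, which is at most $\tfrac1{10}\log(1+p/s^2)$ for small $c_*$. Then $e^x-1\le p/(10s^2)$ and $\chi^2\le e^{1/10}-1$. The total variation distance is at most $\sqrt{\chi^2}/2<1/4$. This proves (i).

**Part (ii).** If $\psi\ge1/T$, the term $\psi^\gamma$ follows from (i), because an estimator with smaller error would give a test between $0$ and $\lambda\mathbf 1'$. If $\psi<1/T$, then $\psi^\gamma\le1/m$. It remains to obtain the term $1/m$.

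Take $\theta=0$, independent errors with density $f_0$, and $\Pi=\frac14T^{-1/2}u\mathbf 1'$ with independent uniform signs $u_i$. Any rule misclassifies each $u_i$ with probability at least $\mathbb P(Z>1/4)>1/3$. So with probability at least $1/4$, at least $n/9$ row averages of $\check\Pi$ fail to have the correct sign. The loss is then at least $1/(144T)$. Exchanging the roles of rows and columns gives $1/(144n)$. ∎

## S2. Proof of Theorem 4.2

We return to the notation of Section 3. Since $\gamma>1$, we have $b^2h^2=(D/N)^\gamma\le C\mathcal R$. The loss of $\hat\Pi$ is at most $4K^2$, so in part (ii) we may assume that $b$ is below any given constant. Then $m$ and $D$ are large, and $q\le2h^2/b^2\le2h^2m$. It follows that $J\asymp T/q$ and

$$
nJh^2\asymp D. \tag{S1}
$$

All $O_{\mathbb P}$ statements are uniform over $\mathcal P$ as $b\to0$.

By volume bounds and the covering bound for low-rank matrices [8, Lemma 3.1], $\log|\mathcal N|\le C\{s\log(pm)+M\log m\}$. Considering $p\ge m$ and $p<m$ separately shows that $s\log m\le D$. Therefore

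$$
\log(|\mathcal N|\,|\mathcal U|\,|\mathcal V|)\le CD. \tag{S2}
$$

We also use the elementary inequality

$$
e^{\mathrm{cl}(x)}\le1+x+x^2,\qquad x\in\mathbb R. \tag{S3}
$$

### S2.1 Auxiliary lemmas for proof of Theorem 4.2

**Lemma S1.** *Fix $i$, and let $\xi_t$ be a function of $(X_{it},\epsilon_{it})$ for each $t$.*

*(a) $\operatorname{Var}(\sum_t\xi_t)\le C\sum_t(\mathbb E\xi_t^4)^{1/2}$.*

*(b) If $\mathbb E\xi_t^2$ and $\mathbb E\xi_t^4$ are at most $Ch$, a sum over $q$ periods has variance at most $Cqh^{1-1/\mu}$.*

*Proof.* Davydov's covariance inequality [20, Chapter 1] gives

$$
|\operatorname{Cov}(\xi_t,\xi_{t+k})|\le C\beta_i(k)^{1/2}(\mathbb E\xi_t^4\,\mathbb E\xi_{t+k}^4)^{1/4}.
$$

Part (a) follows because $\sum_kk^{-\mu/2}<\infty$. In (b), the covariance at lag $k$ is at most $C\min\{h,\sqrt h\,k^{-\mu/2}\}$. Split the sum over $k$ at $h^{-1/\mu}$. ∎

The next statement is Berbee's coupling lemma, applied successively [20, Chapter 5].

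**Lemma S2.** *Let $B_1,B_2,\dots$ be successive blocks of $\{(X_{it},\epsilon_{it})\}_t$, separated by at least $k$ periods. On an enlarged probability space there are blocks $B_j^*$ with the following properties. Each $B_j^*$ has the law of $B_j$, is independent of $(B_l,B_l^*)_{l<j}$, and satisfies $\mathbb P(B_j^*\ne B_j)\le\beta_i(k)$.*

We apply this independently in each row, and a star marks a quantity computed from the copies. Let $R$ be the number of blocks of Section 3 that differ from their copies. Then

$$
\mathbb ER\le KNq^{-1-\mu}\le KNh^{2+\mu+1/\mu}\le KD. \tag{S4}
$$

When $\mu=\infty$, no block is changed.

**Lemma S3.** *Let $E_{it}$ be a centered function of $(X_{it},\epsilon_{it})$, with $|E_{it}|\le1$ and $\mathbb EE_{it}^2\le x\le1$. Then $\mathbb E\|E\|_2^2\le CM(\sqrt x+m^{-c})$.*

*Proof.* We use two published inequalities.

- For independent positive semidefinite $d\times d$ matrices $Z_j$ with $\|Z_j\|_2\le L$, we have $\mathbb E\|\sum Z_j\|_2\le2\|\sum\mathbb EZ_j\|_2+L\log d$ [17, Theorem 5.1.1].
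- For a centered Gaussian $n\times T$ matrix $G$, we have $\mathbb E\|G\|_2^2\le C\{\sigma_G^2+v_G^2\log^3(n+T)\}$. Here $\sigma_G^2=\|\mathbb EGG'\|_2\vee\|\mathbb EG'G\|_2$, and $v_G^2$ is the spectral norm of the covariance matrix of the entries. This is the norm bound of [3], combined with the equivalence of Gaussian moments.

Cut the periods into consecutive groups of length $k=\lceil\sqrt m\rceil$, and treat the odd and even groups separately. Replacing the blocks by their copies changes the matrix by an amount whose expected squared Frobenius norm is at most $CNk^{-\mu}\le CMm^{1-\mu/2}$.

The new matrix has independent centered pieces $y_{ij}\in\mathbb R^T$, where $y_{ij}$ lies in row $i$ and is supported on group $j$. By symmetrization we may multiply them by independent standard normal variables, at the cost of a constant.

Condition on the $y_{ij}$. They occupy disjoint cells, so $v_G^2\le k$. Moreover,

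$$
\sigma_G^2=\max_i\sum_j\|y_{ij}\|^2\ \vee\ \Big\|\sum_{i,j}y_{ij}y_{ij}'\Big\|_2 .
$$

Lemma S1(a) gives $\|\sum_j\mathbb Ey_{ij}y_{ij}'\|_2\le C\sqrt x$. The first inequality, applied to each of the two terms, gives $\mathbb E\sigma_G^2\le C(M\sqrt x+k\log M)$. Finally, $k\log^3(2M)\le CMm^{-1/4}$. ∎

We can now prove part (i) of the theorem. It does not require $b$ to be small.

**Lemma S4.** *For a suitable $C_2$ there is a nonrandom $a\in\mathbb R^n$ such that $\Delta=\hat A-\Pi-a\mathbf 1'$ has rank at most $2r+2$ and $\mathbb E\|\Delta\|_F^2\le CM$.*

*Proof.* Let $U_{it}=X_{it}'\theta+\epsilon_{it}$, which is stationary in $t$. By Assumption 2, $f_i(y\mid x)\ge1/(2K)$ for $|y|\le1/(2K^2)$. Together with Chebyshev's inequality for $X_{it}'\theta$, this gives a constant $L$ such that

$$
\mathbb P(U_{it}\le L)\ge\tau+c,\qquad \mathbb P(U_{it}\le-L)\le\tau-c .
$$

Since $\phi'(x)=\tau-1/(1+e^x)$, the equation $\mathbb E\phi'(U_{it}-a_i)=0$ has a root with $|a_i|\le C$. Take $C_2=K+C$, so that $\Pi+a\mathbf 1'$ is feasible in Step 3.

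Put $E_{it}=\phi'(U_{it}-a_i)$ and $F_{it}=1\{|U_{it}|\le L\}$, so that $\mathbb EF_{it}\ge c$. The function $\phi$ is convex, and it is strongly convex on bounded intervals. The optimality of $\hat A$ therefore gives $c\langle F,\Delta\circ\Delta\rangle\le\langle E,\Delta\rangle$. Hence

$$
c\|\Delta\|_F^2\le\|E\|_2\|\Delta\|_*+C\|F-\mathbb EF\|_2\|\Delta\circ\Delta\|_* .
$$

The entries of $\Delta$ are bounded, and $\Delta\circ\Delta$ has rank at most $(2r+2)^2$. Both nuclear norms are therefore at most $C\|\Delta\|_F$. The claim follows from Lemma S3. ∎

Next we control the pilot. From here on, $\delta=\theta-\tilde\theta$.

**Lemma S5.** *For small enough $c_0$,*

$$
\|\delta\|=O_{\mathbb P}(b),\qquad
\frac1{nJq}\sum_B\sum_{t\in B}(\tilde P_{it}-\Pi_{it})^2=O_{\mathbb P}(h^2).
$$

*Proof.* Let $\eta_0=(\theta,\Pi)$. For $\eta=(\vartheta,P)\in\Theta$, put

$$
d_B=\sum_{t\in B}\{\|\vartheta-\theta\|^2+(P_{it}-\Pi_{it})^2\},\qquad
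\Lambda(\eta)=\sum_B(d_B\wedge1).
$$

Let $U=X_{it}'(\vartheta-\theta)+P_{it}-\Pi_{it}$. Given $X_{it}$, the expected excess check loss of cell $(i,t)$ is

$$
\int_0^U\{\mathbb P(\epsilon_{it}\le y\mid X_{it})-\tau\}\,dy\ge c\,(U^2\wedge|U|).
$$

By Assumption 3, with probability at least $1/K$ we have $|U|\ge\|\vartheta-\theta\|/K+|P_{it}-\Pi_{it}|$. This last quantity is bounded on $\Theta$.

Thus $x=c_0\{Q_B^*(\eta)-Q_B^*(\eta_0)\}$ has mean $\bar x\ge cc_0d_B$. By Lemma S1(a), its variance is at most $Cc_0^2d_B$. Choose $c_0$ so that the variance is at most $\bar x/200$.

If $\bar x\le1/2$, then (S3) gives $\mathbb Ee^{-\mathrm{cl}(x)}\le1-\bar x/4$. If $\bar x>1/2$, Chebyshev's inequality gives $\mathbb P(x\le1/4)\le1/25$, so $\mathbb Ee^{-\mathrm{cl}(x)}\le e^{-1/4}+e/25<0.9$. In both cases,

$$
\mathbb Ee^{-\mathrm{cl}(x)}\le e^{-c(d_B\wedge1)}.
$$

The copies are independent. By Markov's inequality and (S2), with probability at least $1-e^{-D}$,

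$$
S^*(\eta,\eta_0)\ge c\Lambda(\eta)-CD\qquad\text{for all }\eta\in\mathcal N .
$$

Removing the star changes the left side by at most $2R=O_{\mathbb P}(D)$. Replacing $\eta_0$ by its nearest point $\eta_1\in\mathcal N$ changes it by at most $c_0\sum_B|Q_B(\eta_1)-Q_B(\eta_0)|$, whose mean is at most $CN/m\le CD$. So $S(\eta,\eta_1)\ge c\Lambda(\eta)-O_{\mathbb P}(D)$, uniformly over $\eta\in\mathcal N$.

Since $S$ is antisymmetric,

$$
S(\tilde\eta,\eta_1)\le\max_{\bar\eta}S(\tilde\eta,\bar\eta)\le\max_{\bar\eta}S(\eta_1,\bar\eta)=O_{\mathbb P}(D).
$$

By (S1), $\Lambda(\tilde\eta)/(nJ)=O_{\mathbb P}(h^2)$. In particular $(q\|\delta\|^2)\wedge1=O_{\mathbb P}(h^2)$. This gives the first claim, because $h\to0$ and $h^2/q\le b^2$. The second claim follows from $d_B\le Cq(d_B\wedge1)$. ∎

The last lemma shows that the weights balance the covariates against the unknown densities. Let $\mathbb E_i$ denote integration of $X$ against the law of $X_{it}$, with the data held fixed. Define

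$$
\Gamma_i=\mathbb E_i[w_i(X)f_i(0\mid X)X].
$$

**Lemma S6.** *For large enough $C_1$, we have $0\le w_i\le1$, $\mathbb E_iw_i(X)\ge1/K$, and*

$$
\frac1n\sum_{i=1}^n(\Gamma_i'\delta)^2=O_{\mathbb P}(b^2h^2).
$$

*Proof.* By Assumption 3, every closed half-space through the origin has probability at least $1/K$. This gives the first two claims.

For the third, fix $\eta=(\vartheta,P)\in\mathcal N$ and run Step 2 on the actual data with $\eta$ in place of $\tilde\eta$. Then $W_B$ depends only on the blocks visited before $B$. Define $x_B^*$ with this same function $W_B$, but with the copy of block $B$. Let $\mathbb E_B$ denote expectation given all earlier blocks and their copies, and put $\bar x_B=\mathbb E_Bx_B^*$.

Given $X_{it}$, the indicator of a small residual has mean at most $2Kh$. By Lemma S1(b) and the choice of $q$,

$$
\mathbb E_B(x_B^*)^2\le Cu_i^2\big(h^2+h^{1-1/\mu}/q\big)\le C_1h^2u_i^2 . \tag{S5}
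$$

This fixes $C_1$.

*The total mass stays small.* Let $\Phi_B$ be the total mass just before block $B$, and let $V$ denote the masses after part (a). Put

$$
\kappa_B=\Phi_B^{-1}\sum_{u,v}V(u,v)\,e^{\mathrm{cl}(x_B^*(u,v))}.
$$

Since $W_B(x)\,x'G_B\le0$ for every $x$, we have $\sum_{u,v}V(u,v)\,x_B^*(u,v)\le0$. By (S3) and (S5),

$$
\mathbb E_B\kappa_B\le\Phi_B^{-1}\sum_{u,v}V(u,v)(1+C_1h^2u_i^2)\le1 .
$$

If block $B$ equals its copy, it multiplies the total mass by $\kappa_B$. Otherwise it multiplies it by at most $e^2\kappa_B$. The final mass of any one pair is at most the total. Hence, for all $(u,v)$,

$$
\sum_B\mathrm{cl}(x_B)-C_1nJh^2\le\log(|\mathcal U||\mathcal V|)+2R+\sum_B\log\kappa_B. \tag{S6}
$$

*Passing to conditional means.* By (S3) and (S5),

$$
\mathbb E_B\exp\{\bar x_B-\mathrm{cl}(x_B^*)-C_1h^2u_i^2\}\le1 .
$$

Apply Markov's inequality to the product of these factors and to $\prod_B\kappa_B$, and take a union bound using (S2). With probability at least $1-2e^{-D}$, for all $(\eta,u,v)$,

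$$
\sum_B\log\kappa_B\le CD,\qquad \sum_B\bar x_B\le\sum_B\mathrm{cl}(x_B^*)+CD .
$$

Also $\sum_B\mathrm{cl}(x_B^*)\le\sum_B\mathrm{cl}(x_B)+2R$. Combining these with (S1), (S4) and (S6),

$$
\max_{\eta,u,v}\ \sum_B\bar x_B\le CD+4R=O_{\mathbb P}(nJh^2). \tag{S7}
$$

*Removing the smoothing.* By the Lipschitz condition on $f_i$,

$$
\bar x_B=2hu_i\Big\{\mathbb E_i[W_B(X)f_i(0\mid X)X'v]+O\Big(h+\|\vartheta-\theta\|+\frac1q\sum_{t\in B}|P_{it}-\Pi_{it}|\Big)\Big\}.
$$

Take $\eta=\tilde\eta$, sum over $B$, and divide by $2hnJ$. By the Cauchy–Schwarz inequality, $\|u\|^2=n$ and Lemma S5, the remainder contributes $O_{\mathbb P}(h)$. So (S7) gives

$$
\max_{u\in\mathcal U,\,v\in\mathcal V}\ \frac1n\sum_iu_i\Gamma_i'v\le O_{\mathbb P}(h).
$$

The norm of a bilinear form is at most twice its maximum over $1/4$-nets. Hence $n^{-1}\sum_i(\Gamma_i'v)^2=O_{\mathbb P}(h^2)$, uniformly over $2s$-sparse unit vectors $v$. Finally, $\delta$ is $2s$-sparse and $\|\delta\|=O_{\mathbb P}(b)$. ∎

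### S2.2 Proof of Theorem 4.2

Part (i) is Lemma S4. For part (ii), let $e_{it}=\epsilon_{it}+X_{it}'\delta$ and $\zeta_i=\hat z_i+a_i$. Unless all weights in row $i$ vanish, $\zeta_i$ is the weighted $\tau$-quantile of $e_{it}-\Delta_{it}$, $t\in I_2$. Before clipping, the estimation error in cell $(i,t)$ is $\Delta_{it}+\zeta_i$. By Lemma S4, it suffices to prove

$$
\frac1n\sum_i(\zeta_i^2\wedge1)=O_{\mathbb P}(1/m+b^2h^2). \tag{S8}
$$

By Lemma S2, replace the $I_2$ part of each row by a copy that is independent of the $I_1$ part. The expected fraction of rows that change is at most $CT^{-\mu}$, so these rows contribute $O_{\mathbb P}(1/m)$ to (S8). We work with the copies from now on and condition on the data in $I_1$. This fixes $\delta$ and the functions $w_i$. The matrix $\Delta$ remains the one computed from the actual data, and we use no independence property of it.

**Reduction to two fluctuations.** Define

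$$
H_i(z)=\frac1{T_0}\sum_{t\in I_2}w_i(X_{it})(1\{e_{it}\le z\}-\tau),\qquad
\varphi_i=\frac1{T_0}\sum_{t\in I_2}1\{|e_{it}|\le|\Delta_{it}|\}.
$$

Let $\hat H_i$ be $H_i$ with $e_{it}-\Delta_{it}$ in place of $e_{it}$. For $z>0$,

$$
\hat H_i(2z)\ge H_i(z)-\varphi_i,\qquad \hat H_i(-2z)\le H_i(-z)+\varphi_i .
$$

Indeed, $e\le z$ and $e-\Delta>2z$ together imply $|e|\le|\Delta|$, and the second inequality is symmetric. By Assumption 2,

$$
\mathbb EH_i(z)=z\,\mathbb E_i[w_i(X)f_i(0\mid X)]-\Gamma_i'\delta+O(z^2+\|\delta\|^2).
$$

The coefficient of $z$ is at least $K^{-2}$.

Let $\xi_i$ be the supremum of $|H_i(z)-\mathbb EH_i(z)|$ over $z\in\{\pm2^{-j}:j\ge0\}$. Suppose a power of two $z\le c$ exceeds $C(\xi_i+\varphi_i+|\Gamma_i'\delta|+\|\delta\|^2)$. Then $\hat H_i(-2z)<0<\hat H_i(2z)$, so the weights do not all vanish and $|\zeta_i|\le2z$. It follows that

$$
|\zeta_i|\wedge1\le C\big(\xi_i+\varphi_i+|\Gamma_i'\delta|+\|\delta\|^2\big). \tag{S9}
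$$

**The term $\xi_i$.** By Lemma S1(a), $\operatorname{Var}H_i(0)\le C/T$ and $\operatorname{Var}\{H_i(z)-H_i(0)\}\le C|z|^{1/2}/T$. Summing over $z=\pm2^{-j}$ gives $\mathbb E\xi_i^2\le C/T$.

**The term $\varphi_i$.** For each power of two $x\in[1/m,1]$, let

$$
E^x_{it}=1\{|e_{it}|\le x\}-\mathbb P(|e_{it}|\le x),\qquad t\in I_2 .
$$

Put $E^x=0$ for $x>1$. There are $O(\log m)$ nonzero matrices, and $\mathbb P(|e_{it}|\le x)\le2Kx$. Lemma S3 gives

$$
\Sigma:=\sum_x\|E^x\|_2^2=O_{\mathbb P}(M).
$$

Let $\alpha_i$ be the smallest power of two that is at least $\max\{\|\Delta_{i\cdot}\|/\sqrt T,\ 1/m\}$. Let $L_t$ be $\sqrt T$ times the length of the projection of the $t$-th coordinate vector on the row space of $\Delta$. Then

$$
|\Delta_{it}|\le\alpha_iL_t,\qquad \sum_tL_t^2\le(2r+2)T .
$$

Partition $I_2$ into $\mathcal T_0=\{t:L_t\le1\}$ and $\mathcal T_k=\{t:2^{k-1}<L_t\le2^k\}$ for $k\ge1$. Then $|\mathcal T_k|\le CT4^{-k}$. For $t\in\mathcal T_k$,

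$$
1\{|e_{it}|\le|\Delta_{it}|\}\le C2^k\alpha_i+E_{it}^{2^k\alpha_i}.
$$

Summing over $t$,

$$
\varphi_i\le C\alpha_i+\frac1{T_0}\sum_{k\ge0}\Big\{\sum_x(E^x\mathbf 1_{\mathcal T_k})_i^2\Big\}^{1/2}.
$$

As a vector in $i$, the $k$-th square root has Euclidean norm at most $(\Sigma|\mathcal T_k|)^{1/2}$. Therefore

$$
\frac1n\sum_i\varphi_i^2\le C\Big(\frac{\|\Delta\|_F^2}{N}+\frac1{m^2}+\frac\Sigma N\Big)=O_{\mathbb P}(1/m).
$$

Insert these two bounds into (S9), and use Lemma S6 and $\|\delta\|^4=O_{\mathbb P}(b^4)$. Since $b\le h$, this proves (S8). ∎

## S3. Proof of Corollary 4.3

If $s\le p^{1/2-\varepsilon}$, then $\log(1+p/s^2)\ge2\varepsilon\log p$. Part (i) now follows from Theorems 4.1(ii) and 4.2(ii).

For the upper bound in (ii), reject when $\|\hat\Pi\|_F^2/N>C_{\alpha/2}\mathcal R$. By Theorem 4.2, each error probability is at most $\alpha/2$ when $\varrho>4C_{\alpha/2}\mathcal R$.

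For the lower bound, Theorem 4.1(i) handles the second term of $\mathcal R$ when $\psi\ge1/T$. Otherwise that term is $O(1/m)$.

It remains to treat the first term, which is of order $N^{-1/2}$ because $n\asymp T$. Take $\theta=0$, independent errors with density $f_0$, and $\Pi=\frac12N^{-1/4}ug'$, where $u$ and $g$ have independent uniform signs. Relative to $\Pi=0$,

$$
1+\chi^2=\mathbb E\exp\Big(\frac{\sum_iu_i\sum_tg_t}{4\sqrt N}\Big)
\le\mathbb E\exp\Big(\frac{(\sum_tg_t)^2}{32T}\Big)\le\Big(1-\frac1{16}\Big)^{-1/2}.
$$

The total variation distance is therefore below $1/4$, while $\|\Pi\|_F^2/N=N^{-1/2}/4$. ∎
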